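# Private Demands Make Atomic Splittable Congestion Games with Convex Costs PPAD-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study atomic splittable congestion games in which $n$ players share $m$ parallel resources with common convex cost functions. With complete information, an $\epsilon$-approximate equilibrium can be computed in pseudo-polynomial time. We show that this changes when the demands are private and drawn independently from one finite distribution. For all fixed $n,m\ge 2$ with $(n,m)\ne(2,2)$, computing an $\epsilon$-approximate Bayes–Nash equilibrium is PPAD-complete, even if the demands, the Lipschitz constants and $1/\epsilon$ are polynomially bounded. Moreover, a game with $k$ possible demands can have $2^{\Omega(k/\log k)}$ symmetric equilibria. The remaining case $n=m=2$ has a pseudo-polynomial algorithm.

The same negative results hold for a single Cournot market with a concave price function and any fixed number $n\ge3$ of firms whose unit costs are private, independent and identically distributed.

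## 1 Introduction

In the simplest atomic splittable congestion game, every player distributes her demand over a set of parallel resources, and every resource has an increasing convex cost function. This model of routing and load balancing is well behaved. Its equilibrium is unique [15], and Harks and Timmermans [12] approximate the equilibrium in pseudo-polynomial time. Their algorithm even handles player-specific costs, polymatroid constraints and multimarket Cournot oligopolies.

These results assume that every player knows the demands of the others. In applications, a player often knows her own demand and has only statistical information about her competitors. The corresponding assumption for oligopolies, private production costs, is a textbook example of a Bayesian game. We ask whether uniqueness and tractability survive when the private data are independent and identically distributed. We show that both can fail already with three players and two resources, and with two players and three resources.

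### 1.1 Related Work

For complete information, Harks and Timmermans [13] compute exact equilibria of singleton games with affine costs in polynomial time. Harks [11] extends this to polymatroids and proves uniqueness for strictly increasing, differentiable convex costs. Bhaskar and Lolakapuri [2] give algorithms for convex costs on parallel resources that are polynomial if the number of players or of resources is fixed. Hardness results use networks of growing size. Klimm and Warode [14] prove PPAD-completeness for routing with player-specific affine costs, and Hajiaghayi and Mahdavi [9] obtain complexity thresholds for network Cournot competition.

Gairing, Monien and Tiemann [8] study routing with private demands that cannot be split. Einy et al. [5] investigate existence and uniqueness of Bayesian Cournot equilibria under general information structures. Ui [17] derives uniqueness in Bayesian games from strict monotonicity of the marginal cost operator. For congestion games, Harks [10] characterizes monotonicity by a bound on the curvature of the costs, which our instances violate. For first-price auctions, PPAD-hardness has been shown with subjective priors [7] and with specially designed tie-breaking rules [3]. We are not aware of an earlier hardness result for splittable congestion games or Cournot markets with i.i.d. types.

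We reduce from the Pure-Circuit problem of Deligkas et al. [4], through a variant of the threshold games of Papadimitriou and Peng [16]. Sharply bent convex costs were used before to construct multiple equilibria in networks [1].

### 1.2 Our Results

Fix $n,m\ge2$ with $(n,m)\neq(2,2)$. The input consists of a finite demand distribution and piecewise quadratic convex costs. We prove that computing an equilibrium to inverse polynomial accuracy is PPAD-complete, and that the number of equilibria can be nearly exponential in the number of possible demands (Theorem 4.7). Thus, unless PPAD is solvable in polynomial time, the guarantee of [12] does not extend to private demands. This holds even if all slopes lie in $[1,1.01]$ and one demand has probability at least $0.99$. For $n=m=2$, standard monotonicity arguments give a pseudo-polynomial algorithm (Proposition 3.3), so the classification in $n$ and $m$ is complete.

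For a single Cournot market with a concave price function and i.i.d. private unit costs, we obtain the same boundary between two and three firms (Theorem 5.1).

The obstacle to a reduction is the lack of a network: with independent demands, every type meets every other type. We choose the demands so that the total load identifies the types present. A sharp bend of a cost function then acts like a spring between a few chosen types. Its force on a type is proportional to that type's load, so springs transmit signals from small types to large types with little feedback. A small step in the slope transmits a faint signal in the opposite direction, and a chain of logarithmically many springs amplifies it. Together, these two effects simulate circuits with cycles.

## 2 Preliminaries

**Games with private demands.** There are $n$ players, $m$ resources and a finite set $T$ of types. Type $a$ has probability $p_a>0$ and a positive integer demand $d_a$. Distinct types have distinct demands. The players draw their types independently, and each observes only her own.

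A strategy of player $i$ assigns to every type $a$ a vector $x^i_a\in\mathbb R^m_{\ge0}$ with $\sum_e x^i_{a,e}=d_a$. A profile is *symmetric* if all players use the same strategy. We write $\ell_e$ for the random total load of resource $e$. Its cost function $c_e$ is non-negative, non-decreasing, convex and continuously differentiable.

Let $\mathbb E_{i,a}$ denote expectation given that player $i$ has type $a$. Her cost and her marginal costs are
$$\pi^i_a(x)=\sum_e x^i_{a,e}\,\mathbb E_{i,a}[c_e(\ell_e)],\qquad \mu^i_{a,e}(x)=\mathbb E_{i,a}\big[c_e(\ell_e)+x^i_{a,e}\,c'_e(\ell_e)\big].$$
The function $\pi^i_a$ is convex in $x^i_a$, so a pure equilibrium exists.

**Definition 2.1.** A profile is an *$\epsilon$-approximate equilibrium* if no player $i$ of any type $a$ can decrease $\pi^i_a$ by more than $\epsilon$ by changing $x^i_a$.

The problem $\mathrm{Bayes}(n,m)$ asks for such a profile. Each $c_e$ is given by $c_e(0)$ and a piecewise linear derivative, and all data are rational. The input contains $1/\epsilon$ and an integer $R$ in **unary**. Here $R$ bounds all $d_a$, $1/p_a$ and $c_e(0)$, as well as the Lipschitz constants of $c_e$ and $c'_e$ on the range of feasible loads. Polynomial time for this problem thus corresponds to pseudo-polynomial time in [12]. As $p_a\ge1/R$, measuring regret before the types are drawn would give an equivalent problem.

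Every marginal cost is Lipschitz in the profile with constant $\Lambda:=3nR^2$. All norms are maximum norms.

**Threshold circuits.** A *threshold circuit* has nodes $1,\dots,N$. Node $j$ has a set $I_j$ of one or two input nodes, a sign $\sigma_j\in\{-1,1\}$ and a threshold $\theta_j\in[-2,2]$. Let
$$G_j(z)=\sigma_j\Big(\sum_{k\in I_j}z_k-\theta_j\Big).$$
A *solution* is a vector $z\in[-\frac54,\frac54]^N$ such that, for all $j$,
$$G_j(z)\ge\tfrac14\ \Rightarrow\ z_j\ge\tfrac34,\qquad G_j(z)\le-\tfrac14\ \Rightarrow\ z_j\le-\tfrac34 .$$

**Lemma 2.2.** *Finding a solution of a threshold circuit is PPAD-hard.*

*Proof.* In the PPAD-complete problem Pure-Circuit [4], every node is an output of exactly one gate, and the nodes must be assigned values in $\{0,1,\bot\}$. There are two kinds of gates.

- A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
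- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

Read $z_j\ge\frac34$ as $1$, $z_j\le-\frac34$ as $0$, and other values as $\bot$. A node with $\sigma=\theta=-1$ implements NOR. Two nodes with $\sigma=1$ and $\theta=\pm\frac12$ implement PURIFY. ∎

## 3 Approximate Equilibria and Marginal Costs

In this section we express approximate equilibria in terms of marginal costs and prove the upper bounds. Call a profile *$\kappa$-stationary* if $x^i_{a,e}>0$ implies $\mu^i_{a,e}\le\mu^i_{a,f}+\kappa$ for every resource $f$. The exact equilibria are the $0$-stationary profiles.

**Lemma 3.1.** *From an $\epsilon$-approximate equilibrium with $\epsilon\le\kappa^2/(16m\Lambda)$, one can compute a $\kappa$-stationary profile in polynomial time.*

*Proof.* Fix $i$ and $a$, let $f$ minimize $\mu^i_{a,f}$, and suppose $\mu^i_{a,e}>\mu^i_{a,f}+\kappa/2$. Moving $t=\min\{x^i_{a,e},\kappa/(4\Lambda)\}$ from $e$ to $f$ saves at least $t\kappa/2-\Lambda t^2\ge t\kappa/4$. Hence $t\le\kappa/(4m\Lambda)$, which forces $t=x^i_{a,e}$.

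Now move all such loads, for all $i$ and $a$. The profile changes by at most $\kappa/(4\Lambda)$, so every marginal cost changes by at most $\kappa/4$. The result is $\kappa$-stationary. ∎

**Lemma 3.2.** *Let $m=2$ and $c'_1\ge1$. If $x$ is $\kappa$-stationary, then $\|x^i-x^{j}\|\le2\kappa$ for all players $i,j$. Consequently, the symmetric profile $(x^1,\dots,x^1)$ is $(1+4\Lambda)\kappa$-stationary.*

*Proof.* Let $\Delta=\|x^i-x^j\|>0$. We may assume that $x^i_{a,1}=x^j_{a,1}+\Delta$ for some type $a$. Compare the event that $(i,j)$ have types $(a,b)$ with the event that they have types $(b,a)$, keeping all other types fixed. In the first event, $\ell_1$ is at least as large and $\ell_2$ is at most as large as in the second.

Since the types are i.i.d., we get $\mu^i_{a,1}\ge\mu^j_{a,1}+\Delta$ and $\mu^i_{a,2}\le\mu^j_{a,2}$. As $x^i_{a,1}>0$ and $x^j_{a,2}>0$,
$$\mu^j_{a,1}+\Delta\le\mu^i_{a,1}\le\mu^i_{a,2}+\kappa\le\mu^j_{a,2}+\kappa\le\mu^j_{a,1}+2\kappa .$$
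The second claim follows from Lipschitz continuity. ∎

The next proposition uses the standard observation that a duopoly becomes a game with strategic complements when one player's order is reversed [18].

**Proposition 3.3.** *The problem $\mathrm{Bayes}(2,2)$ is solvable in polynomial time. If $c_1$ is strictly increasing, the equilibrium is unique.*

*Proof.* Describe a strategy by its loads on resource 1, and restrict them to multiples of a packet size $1/Q$. The derivative $\mu^i_{a,1}-\mu^i_{a,2}$ is non-decreasing in the opponent's strategy. Hence the least best response on the grid is non-increasing in it.

Start player 1 at zero and alternate least best responses. The strategies of player 1 increase, so after at most $|T|RQ+1$ rounds we reach an equilibrium of the grid game. Rounding an arbitrary deviation to the grid changes its cost by at most $\mathrm{poly}(R)/Q$. So $Q=\mathrm{poly}(R)/\epsilon$ suffices.

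Let $x\neq\bar x$ be two equilibria. Choose $i,a$ maximizing $|x^i_{a,1}-\bar x^i_{a,1}|$, say with $x^i_{a,1}>\bar x^i_{a,1}$. Whenever $i$ has type $a$, we have $\ell_1\ge\bar\ell_1$ and $\ell_2\le\bar\ell_2$. This gives the contradiction
$$\mu^i_{a,1}(\bar x)<\mu^i_{a,1}(x)\le\mu^i_{a,2}(x)\le\mu^i_{a,2}(\bar x)\le\mu^i_{a,1}(\bar x).\qquad∎$$

**Lemma 3.4.** *For fixed $n$ and $m$, the problem $\mathrm{Bayes}(n,m)$ is in PPAD.*

*Proof.* Let $\Phi(x)$ be the Euclidean projection of $x-\mu(x)$ onto the set of profiles. This self-map of a polytope is computable in polynomial time and has a polynomial Lipschitz constant. Finding $x$ with $\|\Phi(x)-x\|\le\rho$ is therefore in PPAD [6]. For every deviation $\bar x^i_a$, the projection inequality gives $\langle\mu^i_a(x),\bar x^i_a-x^i_a\rangle\ge-\rho\,\mathrm{poly}(R)$. By convexity, $x$ is a $\rho\,\mathrm{poly}(R)$-approximate equilibrium. ∎

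## 4 Simulating Threshold Circuits

We treat two cases together:

- **Case A:** $n\ge3$ and $m=2$.
- **Case B:** $n=2$ and $m=3$.

Section 4.1 constructs the game up to the wiring of the springs, and Section 4.2 derives its equilibrium conditions. Sections 4.3 and 4.4 give the wiring in the two cases.

Fix a threshold circuit with $N$ nodes. By taking disjoint copies, we may assume that $N$ is large. Asymptotic notation refers to $N\to\infty$ with $n$ fixed, uniformly over circuits and profiles.

### 4.1 Construction of the Game

**Types.** There is one *anchor* type $o$. For every node $j$ there are two *sensor* types $r_j^-,r_j^+$ and $O(\log N)$ *gate* types, one of which is the *output* $v_j$. The anchor and the sensors have *level* $0$. The gates have levels between $1$ and $O(\log N)$. In particular, $|T|\le N^2$. Every type other than $o$ has probability $N^{-3}$, so $p_o\ge1-1/N$.

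A *pattern* is a multiset of $n$ types. We write $\langle a,b\rangle$ or $\langle a,b,b'\rangle$ for the pattern that consists of the listed types and is filled up with anchors. Let $q_a(\tau)$ be the probability that the types form the pattern $\tau$, given that a fixed player has type $a$. Then
$$p_a\,q_a(\tau)=\tfrac1n\,(\text{multiplicity of }a\text{ in }\tau)\cdot\Pr[\tau].\tag{1}$$

**Demands.** Type $a$ has demand $m\xi_a$, where $\xi_a$ is its *nominal load*. We put $s(\tau)=\sum_{a\in\tau}\xi_a$. The scales of the levels are
$$X_0=N^{6n},\qquad X_\lambda=10^{5(\lambda-1)}N^{20n}\quad(\lambda\ge1).$$
They are polynomial in $N$, because there are $O(\log N)$ levels.

**Lemma 4.1.** *In polynomial time one can choose integers $\xi_a$ with the following properties.*

1. *We have $\xi_{r_j^+}=\xi_{r_j^-}+1$. Every other type $a$, of level $\lambda$, has $\xi_a\in[X_\lambda,2X_\lambda]$.*
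2. *Let $\tau,\tau'$ be patterns. If type $b$ has different multiplicities in them after every $r_j^+$ is replaced by $r_j^-$, then $|s(\tau)-s(\tau')|\ge N^{-5n}\xi_b-n$.*

*Proof.* Process the types other than the $r_j^+$ in order of non-decreasing level. For a type $a$ of level $\lambda$, require
$$\Big|\sum_bk_b\xi_b\Big|\ge2X_\lambda N^{-5n}$$
for all integer vectors $k$ on $a$ and the earlier types with $k_a\ne0$ and $\sum_b|k_b|\le2n$. There are $O(N^{4n})$ such vectors, and each excludes at most $5X_\lambda N^{-5n}$ values of $\xi_a$. Hence exhaustive search finds a suitable value in $[X_\lambda,2X_\lambda]$.

For the second property, apply this inequality to the difference of the two multiplicity vectors and the last type in its support. Undoing the replacement changes the difference by at most $n$. ∎

In particular, the demands are distinct. Also, if $\tau$ has at most one sensor entry, then no other pattern has the sum $s(\tau)$.

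**Ramps.** Let $\eta=N^{-8n}$. The *signal patterns* are the patterns $\langle r_j^-,v_k\rangle$ with $k\in I_j$. Define a continuous function $\gamma$ with $\gamma(0)=1$ as follows. For every signal pattern $\tau$, it rises linearly by $\eta$ on the *ramp* $[s(\tau)+\frac14,s(\tau)+\frac34]$. Elsewhere it is flat.

Thus $1\le\gamma\le1+2N\eta$, and $\gamma$ is constant within distance $\frac14$ of every integer. Let $\Gamma(\ell)=\int_0^\ell\gamma$.

**Springs.** A *spring* $S$ has an owner $a_S\in T$, a resource, a pattern $\tau_S$, a *strength* $A\in\{4,30\}$ and a *rest position* $\omega\in[-1,1]$. The rest position is $0$ unless stated otherwise.

On each of the resources $1,\dots,m-1$, the anchor owns a spring of strength $4$ whose pattern consists of $n$ anchors. Sensors own no springs. The springs of the gates will obey two rules.

- **(S1)** A gate owns at most one spring per resource. It occurs exactly once in the pattern of that spring. All other entries have lower level, and at most one of them is a sensor.
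- **(S2)** A type other than $o$ occurs in the patterns of at most two springs that it does not own, and at most twice in each.

**Cost functions.** Let $K=N^{12n}$, and let $h>0$ be a small parameter. Write $[t]_A$ for the point of $[-A,A]$ closest to $t$. For a spring $S$, define
$$\varphi_S(t)=\big[K(t/h-\omega)\big]_A\qquad\text{for }|t|\le\tfrac14 .$$
Let $\varphi_S$ return linearly to $0$ at $t=\pm\frac12$ and vanish beyond. Its slope is at least $-120$, and its integral is $-2A\omega h$. Put
$$\beta_S=\frac{h}{\xi_{a_S}\,q_{a_S}(\tau_S)},\qquad\beta=120\sum_S\beta_S .$$
The cost functions are given by $c_e(0)=0$ and
$$c'_e(\ell)=\gamma(\ell)+\beta\ell+\sum_{S\text{ on }e}\beta_S\,\varphi_S\big(\ell-s(\tau_S)\big).\tag{2}$$
By the choice of $\beta$, this derivative is non-decreasing, so $c_e$ is convex.

Call a quantity *negligible* if it is bounded by $hN^{O(1)}$, with an exponent that does not depend on $h$. We set $h=N^{-C}$, where the integer constant $C$ is so large that all negligible quantities below are at most $N^{-20n}$.

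On polynomially bounded loads, $c_e-\Gamma$ and $c'_e-\gamma$ are negligible. So the slopes lie in $[1,1.01]$ on all feasible loads. The game has polynomial size, and we can take $R=N^{O(1)}$.

### 4.2 Equilibrium Conditions

We first show that stationary profiles are close to the nominal loads. This needs an argument, since a ramp can exert a large force on a type of high level.

For $x\in\mathbb R^T_{\ge0}$, let
$$M_b(x)=\mathbb E[\Gamma(\ell)+x_b\gamma(\ell)],$$
where $\ell$ is $x_b$ plus the entries of $x$ at $n-1$ independent random types.

**Lemma 4.2.** *Let $x,x'\in\mathbb R^T_{\ge0}$ be such that every $\xi_b$ lies weakly between $x_b$ and $x'_b$, and let $0\le\kappa\le1/N$. Suppose that $x_b>x'_b$ implies $M_b(x)\le M_b(x')+\kappa$, and likewise with $x$ and $x'$ interchanged. Then $\|x-x'\|\le2\kappa$.*

*Proof.* Let $D=x-x'$ and $Y=\|D\|$. Let $\ell,\ell'$ be the loads under $x,x'$ for the same types. If these types form the pattern $\tau$, both loads are within $nY$ of $s(\tau)$.

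For a type $b$ with $D_b>0$, we have $x'_b\le\xi_b$, and therefore
$$\begin{aligned}\kappa&\ge\mathbb E\big[\Gamma(\ell)-\Gamma(\ell')+D_b\gamma(\ell)+x'_b(\gamma(\ell)-\gamma(\ell'))\big]\\&\ge2D_b+(n-1)D_o-o(Y)-\rho_b,\end{aligned}$$
where
$$\rho_b:=\xi_b\,\mathbb E\big[\max\{0,\gamma(\ell')-\gamma(\ell)\}\big]\le2N\eta\,\xi_b .$$
Here we used $\gamma=1+o(1)$ and $p_o=1-o(1)$. For $D_b<0$, interchange $x$ and $x'$. For $D_b=0$, put $\rho_b=0$. Applying the inequality first to $o$ and then to $b$ gives
$$|D_b|\le\kappa+\rho_o+\rho_b+o(Y).\tag{3}$$
If $Y\le1/(4n)$, all $\rho_b$ vanish, and (3) gives $Y\le2\kappa$.

Suppose that $Y>1/(4n)$. Then $\kappa=o(Y)$, and $\rho_b=o(Y)$ for all types of level $0$. Call $b$ *displaced* if $|D_b|\ge Y/n$. By (3), a displaced type has $\rho_b\ge Y/(2n)$. Hence it has positive level and satisfies $\xi_b\ge YN^{8n-1}/(4n)$.

Choose $a$ with $|D_a|=Y$, say $D_a=Y$. As $\rho_a>0$, some pattern $\tau$ containing $a$ has $\gamma(\ell')>\gamma(\ell)$. Then $\ell<\ell'$, so $\tau$ has a second displaced entry. Moreover, a ramp meets $[\ell,\ell']$, so some signal pattern $\tau'$ satisfies $|s(\tau)-s(\tau')|\le nY+1$.

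However, $\tau'$ has only one entry of positive level. So some displaced type has different multiplicities in $\tau$ and $\tau'$, and Lemma 4.1 gives
$$|s(\tau)-s(\tau')|\ge YN^{3n-1}/(4n)-n .$$
This is a contradiction for large $N$. ∎

Call a profile *admissible* if it is $2h^2$-stationary and, in Case A, symmetric.

**Lemma 4.3.** *In an admissible profile, all differences $x^i_{a,e}-\xi_a$ are negligible.*

*Proof.* If we replace every $c_e$ by $\Gamma$, the profile is still $\kappa$-stationary for a negligible $\kappa$. In Case A, apply Lemma 4.2 to the load vectors of the two resources.

In Case B, choose $i,a,e,f$ maximizing $Y=x^i_{a,e}-x^i_{a,f}$. As there is only one opponent, $\ell_e\ge\ell_f$ holds whenever $i$ has type $a$. Her marginal costs on $e$ and $f$ under $\Gamma$ therefore differ by at least $Y$. Thus $Y\le\kappa$. ∎

For an admissible profile, define
$$y^i_{a,e}=(x^i_{a,e}-\xi_a)/h,\qquad w^i_{a,e}=y^i_{a,e}-y^i_{o,e}.$$
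Both quantities sum to zero over $e$. We write $i'$ for an opponent of $i$. In Case A the choice does not matter, and in Case B it is unique.

Suppose that $a$ owns a spring $S$ on $e$. If player $i$ has type $a$ and the pattern is $\tau_S$, then the load $\ell_e$ is determined. We call $F^i_{a,e}=\varphi_S(\ell_e-s(\tau_S))$ the *force* of the spring. If $a$ owns no spring on $e$, we put $F^i_{a,e}=0$. The *target* of a gate's spring is
$$t=\omega-\sum_bw^{i'}_{b,e},$$
where $b$ runs over the other $n-1$ entries of its pattern. Finally, let
$$\zeta=\tfrac12\,\eta\,(n-1)N^{-3}p_o^{\,n-2}=\Theta(N^{-8n-3}).$$
Both $1/K$ and $X_0/X_1$ are $o(\zeta)$.

**Lemma 4.4.** *Every admissible profile satisfies the following, for every player $i$.*

1. *If gate $a$ owns a spring on $e$ with strength $A$ and target $t$, then $F^i_{a,e}=[K(w^i_{a,e}-t)+o(1)]_A$.*
2. *For every gate $a$, the numbers $2w^i_{a,e}+F^i_{a,e}$, $e=1,\dots,m$, differ by at most $\frac1{50}$.*
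3. *For every node $j$ and resource $e$, we have $w^i_{r_j^\pm,e}=o(1)$ and*
$$w^i_{r_j^-,e}-w^i_{r_j^+,e}=\zeta\Big(\sum_{k\in I_j}w^{i'}_{v_k,e}+o(1)\Big).$$

*Proof.* Write $\ell_e=s+hu_e$, where $s$ is the sum of the realized pattern and $u_e$ is the sum of the players' $y$-values on $e$. By Lemma 4.3, all players use all resources, $|hu_e|\le\frac14$, and $\|y\|$ is bounded by a polynomial that does not depend on $h$.

Expand $\mu^i_{a,e}/h$ using (2). Up to terms that do not depend on $e$, the term $\gamma$ contributes $\mathbb E_{i,a}[\gamma(s)(y^i_{a,e}+u_e)]$ and the term $\beta\ell$ contributes a negligible amount. On a pattern other than $\tau_S$, spring $S$ contributes only through the total integral of $\varphi_S$, and this contribution is negligible as well. Hence stationarity yields numbers $\nu^i_a$ with
$$\mathbb E_{i,a}\big[\gamma(s)(y^i_{a,e}+u_e)\big]+\sum_{S\text{ on }e}\frac{q_a(\tau_S)}{q_{a_S}(\tau_S)}\cdot\frac{\xi_a\varphi_S+O(1)}{\xi_{a_S}}=\nu^i_a+\text{negligible},\tag{4}$$
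where $\varphi_S$ is evaluated at the pattern $\tau_S$.

A spring owned by $a$ contributes $F^i_{a,e}+o(1)$ to the sum. By (1), (S1) and (S2), the total contribution of the other springs is bounded in absolute value by

- $240\cdot10^{-5}+o(1)$ if $a$ is a gate;
- $O(X_0/X_1)=o(\zeta)$ if $a$ is a sensor;
- $O(N^2X_0/X_1)=o(1)$ if $a$ is the anchor.

The expectation in (4) equals
$$2y^i_{a,e}+\sum_{k\ne i}y^k_{o,e}+o(\|y\|).\tag{5}$$

*Boundedness.* Summing (4) over $e$ shows that $\nu^i_a=O(1)$. For $a=o$, the main term of (5) is an invertible linear function of $(y^1_{o,e},\dots,y^n_{o,e})$. So $y^i_{o,e}=O(1)+o(\|y\|)$. By (4), the same bound then holds for every type. Thus $\|y\|=O(1)$.

*The anchor.* Let $U_e=\sum_iy^i_{o,e}$. The anchor's force $F_e$ is $[KU_e]_4$ for $e<m$ and $0$ for $e=m$. Equation (4) reads
$$y^i_{o,e}+U_e+F_e=\nu^i_o+o(1).$$
Summing over $i$, we see that the numbers $(n+1)U_e+nF_e$ agree up to $o(1)$. Each has the sign of $U_e$, and $\sum_eU_e=0$, so they are all $o(1)$. As $U_e$ and $F_e$ do not have opposite signs, $F_e=o(1)$. Hence $U_e=o(1/K)$ for $e<m$, and therefore also for $e=m$. Since $y^i_o$ sums to zero, the displayed equation now gives $y^i_{o,e}=o(1)$.

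*Gates.* The value $u_e$ is the sum of the players' $w$-values plus $U_e$. This proves the first claim. The expression (5) equals $2w^i_{a,e}+o(1)$, so (4) proves the second claim.

*Sensors.* A sensor owns no spring, so (4) shows that its $y$-values and $w$-values are $o(1)$. Let $\Delta_e=y^i_{r_j^+,e}-y^i_{r_j^-,e}$. Subtract (4) for $r_j^-$ from (4) for $r_j^+$, using the same types of the opponents in both expectations.

The two values of $\gamma(s)$ agree unless $r_j^-$ and the opponents form a signal pattern $\langle r_j^-,v_k\rangle$. In that case they differ by $\eta$. Each such event has conditional probability $2\zeta/\eta$, and on it $y^i_{r_j^-,e}+u_e=w^{i'}_{v_k,e}+o(1)$. We obtain
$$2\,\mathbb E_{i,r_j^+}[\gamma(s)]\,\Delta_e+2\zeta\sum_{k\in I_j}w^{i'}_{v_k,e}=\nu^i_{r_j^+}-\nu^i_{r_j^-}+o(\zeta).$$
The left side sums to zero over $e$, so the right side is $o(\zeta)$. As $\gamma=1+o(1)$, the third claim follows. ∎

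We say that a number $t'$ *follows* $t$ if
$$|t'|\le\tfrac54\quad\text{and}\quad\min\big\{t-\tfrac{100}K,\tfrac34\big\}\le t'\le\max\big\{t+\tfrac{100}K,-\tfrac34\big\}.$$
This relation is preserved when both numbers are negated. If $|t|\le\frac12$, it implies $|t'-t|\le100/K$.

Consider a gate's spring of strength $4$ with target $t$, and abbreviate $w=w^i_{a,e}$ and $F=F^i_{a,e}$. We will use the implication
$$|4w+F|\le\tfrac1{10}\ \Longrightarrow\ |w|\le1.1\ \text{ and }\ \min\{t-\tfrac5K,0.9\}\le w\le\max\{t+\tfrac5K,-0.9\}.\tag{6}$$
Indeed, $F=-4$ gives $w\ge0.9$, while $F>-4$ gives $w\ge t-5/K$ by Lemma 4.4(1). The upper bound is symmetric, and $|F|\le4$ gives $|w|\le1.1$.

In both constructions below, let $H=2\lceil10n\log_2N\rceil$, so that $(3/2)^{H-2}\zeta/5\ge1$. For node $j$, let $(r,r')=(r_j^-,r_j^+)$ if $\sigma_j=1$, and $(r,r')=(r_j^+,r_j^-)$ otherwise.

### 4.3 Three or More Players and Two Resources

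Node $j$ has gates $a_1,\dots,a_H$, where $a_l$ has level $l$. Its output is $v_j=a_H$. Every gate owns one spring, of strength $4$, on resource 1:

| owner | pattern | rest position |
|---|---|---|
| $a_1$ | $\langle a_1,r\rangle$ | $0$ |
| $a_2$ | $\langle a_2,a_1,r'\rangle$ | $-\sigma_j\theta_j\zeta$ |
| $a_{l+1}$, $l\ge2$ | $\langle a_{l+1},a_l,a_l\rangle$ | $0$ |

Rules (S1) and (S2) hold. Write $w_a=w^1_{a,1}$, and define $z_j=w_{v_j}$.

**Lemma 4.5.** *In Case A, the vector $z$ of every admissible profile solves the threshold circuit.*

*Proof.* As $w^1_{a,2}=-w_a$, Lemma 4.4(2) and (6) show that $w_a$ follows its target for every gate $a$. In particular, $|z_j|\le\frac54$.

The targets of $a_1$ and $a_2$ are $o(1)$. So $w_{a_1}=-w_r+O(1/K)$, and Lemma 4.4(3) gives
$$w_{a_2}=w_r-w_{r'}-\sigma_j\theta_j\zeta+O(1/K)=\zeta\,\big(G_j(z)+o(1)\big).$$
Let $t_l=(-1)^lw_{a_l}$. For $l\ge2$, the number $t_{l+1}$ follows $2t_l$. If $G_j(z)\ge\frac14$, then $t_2\ge\zeta/5$, and inductively $t_{l+1}\ge\min\{\frac32t_l,\frac34\}$. Hence $z_j=t_H\ge\frac34$. The case $G_j(z)\le-\frac14$ is symmetric. ∎

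### 4.4 Two Players and Three Resources

With two players, a pattern has only two entries. We therefore perform additions through the demand constraint of a single type. Let $\{e,f,g\}=\{1,2,3\}$. There are two kinds of gates.

- A *relay* $a=\mathrm{Rel}(b;e,f)$ owns a spring of strength $4$ on $e$ with pattern $\langle a,b\rangle$, and a spring of strength $30$ on $f$ with pattern $\langle a,o\rangle$.
- An *adder* $a=\mathrm{Add}(b,b';\omega)$ owns two springs of strength $30$. The first is on resource 1, with pattern $\langle a,b\rangle$ and rest position $\omega$. The second is on resource 2, with pattern $\langle a,b'\rangle$.

For $l=1,\dots,H$, node $j$ has relays $a_l,a'_l$ of level $2l-1$ and an adder $b_l$ of level $2l$:
$$\begin{aligned}a_1&=\mathrm{Rel}(r;2,3),& a'_1&=\mathrm{Rel}(r';2,3),& b_1&=\mathrm{Add}(a_1,a'_1;\sigma_j\theta_j\zeta),\\ a_{l+1}&=\mathrm{Rel}(b_l;3,2),& a'_{l+1}&=\mathrm{Rel}(b_l;3,1),& b_{l+1}&=\mathrm{Add}(a_{l+1},a'_{l+1};0).\end{aligned}$$
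Rules (S1) and (S2) hold. The output is $v_j=a'_H$, and we define $z_j=w^1_{v_j,2}$.

**Lemma 4.6.** *In Case B, the vector $z$ of every admissible profile solves the threshold circuit.*

*Proof.* Consider a gate $a$ of player $i$ with springs on $e$ and $f$, and suppose that both targets lie in $[-3,3]$. We drop the indices $i$ and $a$. We claim that if the spring on $e$ has strength $30$, then $w_e$ is within $31/K$ of its target.

Otherwise $|F_e|=30$, say $F_e=30$. Then $w_e>-3$, and Lemma 4.4(2) gives $w_g\ge w_e+15-\frac1{100}>11$. So $w_f=-w_e-w_g<-8$, and hence $F_f<0$. This contradicts $2w_f+F_f\ge2w_g-\frac1{50}$.

Under the same assumption on the targets, the claim determines the behavior of both kinds of gates.

- For $a=\mathrm{Rel}(b;e,f)$, we get $|w^i_{a,f}|\le31/K$. So $w^i_{a,g}$ is within $31/K$ of $-w^i_{a,e}$, and (6) applies on $e$. Thus $w^i_{a,e}$ follows $-w^{i'}_{b,e}$, and $w^i_{a,g}$ follows $w^{i'}_{b,e}$.
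- For $a=\mathrm{Add}(b,b';\omega)$, the value $w^i_{a,3}$ is within $62/K$ of $w^{i'}_{b,1}+w^{i'}_{b',2}-\omega$.

We evaluate relays at player 1, and sensors and adders at player 2. Let $t_l=w^2_{b_l,3}$. By induction along the chain, all targets lie in $[-3,3]$: the sensor values are $o(1)$, the relay values are at most $\frac54$ in absolute value, and $|t_l|\le\frac52+o(1)$. In particular, $|z_j|\le\frac54$.

By Lemma 4.4(3),
$$t_1=w^2_{r,2}-w^2_{r',2}-\sigma_j\theta_j\zeta+O(1/K)=\zeta\,\big(G_j(z)+o(1)\big).$$
Both $w^1_{a_{l+1},1}$ and $w^1_{a'_{l+1},2}$ follow $t_l$. If $G_j(z)\ge\frac14$, then $t_1\ge\zeta/5$, and inductively $t_{l+1}\ge\min\{\frac32t_l,1\}$. So $t_{H-1}\ge1$. As $z_j$ follows $t_{H-1}$, we get $z_j\ge\frac34$. The other case is symmetric. ∎

### 4.5 Hardness and Multiplicity

**Theorem 4.7.** *Fix $n,m\ge2$ with $(n,m)\ne(2,2)$.*

1. *The problem $\mathrm{Bayes}(n,m)$ is PPAD-complete.*
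2. *For infinitely many $k$, there is a game with $n$ players, $m$ resources and $k$ possible demands that has $2^{\Omega(k/\log k)}$ exact symmetric equilibria.*

*Both statements hold even if all slopes on feasible loads lie in $[1,1.01]$ and one demand has probability at least $0.99$.*

*Proof.* Use Case A if $n\ge3$ and Case B if $n=2$. Give every further resource the cost $\ell+B$, where $B=N^{O(1)}$ exceeds all marginal costs on the original resources by more than $1$. A $\kappa$-stationary profile with $\kappa\le1$ does not use these resources, and the original equilibria remain equilibria.

*Part 1.* Membership is Lemma 3.4. For hardness, let $\kappa=h^2/(1+4\Lambda)$ and $\epsilon=\kappa^2/(16m\Lambda)$. Then $1/\epsilon=N^{O(1)}$. Lemma 3.1, followed in Case A by Lemma 3.2, turns any $\epsilon$-approximate equilibrium into an admissible profile in polynomial time. By Lemmas 4.5 and 4.6, this profile yields a solution of the threshold circuit. Lemma 2.2 completes the reduction.

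*Part 2.* Consider the circuits with $I_j=\{j\}$ and $\sigma_j=1$, and let $\mathcal G_\theta$ be the game for the thresholds $\theta\in[-2,2]^N$. Only the rest positions depend on $\theta$, so the costs vary continuously with $\theta$. We show that for every $\chi\in\{-1,1\}^N$, the game $\mathcal G_0$ has a symmetric equilibrium with $\chi_jz_j\ge\frac34$ for all $j$.

For a symmetric profile $x$, define
$$\theta_j(x)=-\chi_j\min\big\{2,\max\{0,\tfrac12-\chi_jz_j(x)\}\big\}.$$
Map $x$ to the best response to $x$ in $\mathcal G_{\theta(x)}$. Each player's cost is strictly convex in her own loads, so this map is well defined and continuous. By Brouwer's theorem it has a fixed point $x$, which is an exact symmetric equilibrium of $\mathcal G_{\theta(x)}$.

Its vector $z$ solves the circuit with thresholds $\theta(x)$. As $|z_j|\le\frac54$, we have $\chi_jG_j(z)=\max\{\chi_jz_j,\frac12\}$. It follows that $\chi_jz_j\ge\frac34$ for all $j$. But then $\theta(x)=0$, so $x$ is an equilibrium of $\mathcal G_0$.

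Thus $\mathcal G_0$ has at least $2^N$ symmetric equilibria and $O(N\log N)$ types. ∎

## 5 Cournot Oligopoly with Private Costs

We now consider one market with a decreasing, concave and differentiable price function $P$. Each of $n$ firms privately draws a type $a\in T$, independently from the same distribution, and has the constant unit cost $k_a$. It chooses an output $x\in[0,\delta]$, where $\delta$ is an integer, and earns $x\,(\mathbb E[P(\ell)]-k_a)$. Here $\ell$ is the total output.

Let $\mathrm{Cournot}(n)$ be the problem of computing an $\epsilon$-approximate equilibrium. As before, $P'$ is piecewise linear and $1/\epsilon$ is given in unary. A unary number $R$ bounds $\delta$, $P(0)$, all $k_a$ and $1/p_a$, and the Lipschitz constants of $P$ and $P'$ on $[0,n\delta]$.

Following [12], we let every firm send its unused capacity to a second resource. Resource 1 has the cost $P(0)-P(\ell)$, and resource 2 has the constant cost $P(0)-k_a$ for type $a$. The cost of a firm is then a constant minus its profit. The proofs in Section 3 remain valid word for word when demands coincide and resource 2 has a type-dependent constant cost.

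**Theorem 5.1.** *For $n=2$, the equilibrium is unique and $\mathrm{Cournot}(2)$ is solvable in polynomial time. For every fixed $n\ge3$, the problem $\mathrm{Cournot}(n)$ is PPAD-complete, and for infinitely many $k$ there is a market with $k$ possible unit costs and $2^{\Omega(k/\log k)}$ symmetric equilibria. The negative results hold even if all prices are positive and the capacity $\delta$ never binds.*

*Proof.* The case $n=2$ and membership in PPAD follow from Section 3. For $n\ge3$, take the game of Case A for a given threshold circuit. For $x\in\mathbb R^T_{\ge0}$, let $\mu_{a,e}(x)$ be the marginal cost of type $a$ on $e$ when every type $b$ places $x_b$ on $e$. Define
$$\alpha_a=2\mu_{a,2}(\xi),\qquad\delta=\big\lceil\max_a\alpha_a\big\rceil,\qquad P=P_0-c_1-c_2,\qquad k_a=P_0-\alpha_a .$$
Here $P_0=N^{O(1)}$ is so large that all unit costs, and all prices on $[0,n\delta]$, are positive. We have $0<\xi_a<\delta$. As $c_1(\ell)+c_2(\ell)\ge2\ell$, an output above $\delta/2$ makes a loss. So the capacity never binds.

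By Lemmas 3.1 and 3.2, an approximate equilibrium of suitable inverse polynomial accuracy yields a symmetric $h^2$-stationary output vector $x$. This means that
$$E_a:=\mu_{a,1}(x)+\mu_{a,2}(x)-2\mu_{a,2}(\xi)$$
satisfies $E_a\le h^2$ if $x_a>0$, and $E_a\ge-h^2$ if $x_a<\delta$. Up to a negligible term, $E_a$ equals $2(M_a(x)-M_a(\xi))$. Lemma 4.2 with $x'=\xi$ shows that $x-\xi$ is negligible. In particular, $|E_a|\le h^2$ for all $a$.

In Case A, resource 2 has no springs. Within distance $\frac14$ of an integer, $c_2$ is therefore quadratic with second derivative $\beta$. Hence
$$\big|\mu_{a,2}(x)+\mu_{a,2}(2\xi-x)-2\mu_{a,2}(\xi)\big|=O\big(\beta\|x-\xi\|^2\big)\le h^2 .$$
It follows that $|\mu_{a,1}(x)-\mu_{a,2}(2\xi-x)|\le2h^2$. So the vectors $(x_a,2\xi_a-x_a)$ form an admissible profile of the congestion game, and Lemma 4.5 yields a solution of the circuit. This proves hardness.

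Finally, $\alpha_a$ and $\delta$ do not depend on the thresholds, and $P_0$ can be chosen independently of them. The fixed-point argument for Theorem 4.7(2) therefore applies to the firms' best responses and gives $2^N$ symmetric equilibria. ∎
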